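# Frequent Patterns versus the Memoryless Estimate: Lower Bounds with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of frequent patterns in a tabular database can be estimated by treating the columns as independent, each with its own law. Correlations can make the true number exponentially larger than this estimate. We determine the power by which they can make it smaller. Let $S=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$ be the constant built on Sylvester's sequence. In every database with $n$ rows, and at every threshold, the estimate is at most a polynomial in $n$ times the $(1+S)$-th power of the true number. When the item frequencies are bounded away from 1, the exponent drops to $S$. We deduce lower bounds for random databases at linear thresholds, under an exponential decay condition or when rows far outnumber columns. At constant thresholds, we obtain an explicit exponent that is valid for all sources. Examples show that, taken over all alphabets and thresholds, none of these exponents can be improved.

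**Keywords:** Data mining, Frequent patterns, Models of databases, Lower bounds, Sylvester's sequence.

## 1 Introduction

Frequent pattern mining [Agrawal et al., 1993] lists the combinations of values that are shared by many rows of a table. Its cost depends on the number of these combinations, which one would like to predict from simple statistics.

Several approaches exist. The combinatorial bounds of [Geerts et al., 2005] limit the number of candidate patterns from above. The method of [van Leeuwen and Ukkonen, 2014] estimates the count by sampling the search tree. Average-case analyses of frequent or closed patterns treat independent or Markovian columns [Lhote et al., 2005] [Emilion and Lévy, 2009] [Bodini, 2026].

The closest work is [Lhote, 2005], where the rows are produced by a general source. Under conditions on the source, it gives a polynomial upper bound at linear thresholds and an exponential equivalent at constant thresholds. It also introduces the *improved memoryless model*, in which the columns are independent but have different laws. Its experiments find this model surprisingly accurate on real data, but no guarantee is given.

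In one direction, no guarantee is possible. A table made of $m$ copies of a balanced binary column has at least $2^m$ patterns that occur in half of the rows, whereas independence predicts $2m+1$. We show that the other direction obeys a universal law. Up to a factor polynomial in the number of rows, the true count is at least the memoryless estimate raised to the power $1/(1+S)=0.371\ldots$. The power becomes $1/S=0.591\ldots$ when the item frequencies stay away from 1 [Theorem 1 and Corollary 1].

We then turn to random databases. At linear thresholds, the lower bounds carry over under Lhote's decay condition, or when rows far outnumber columns, provided the memoryless model is given a slightly higher threshold. Under the decay condition, we also improve the degree in Lhote's upper bound [Theorem 2]. At constant thresholds, another exponent applies, with no condition on the source [Theorem 3]. Finally, we construct sources which show that all these exponents are optimal [Theorem 4]. We know of no earlier comparison of this kind for arbitrary correlations.

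Two ingredients are classical. Lemma 1 is the averaging argument of [Kővári et al., 1954]. The constant $S$, and the case analysis in Lemma 4, come from harmonic bin packing [Lee and Lee, 1985] [Sharma, 2020]. The ratio $1/S$ also governs a greedy heuristic for the integer knapsack problem [Kohli and Krishnamurti, 1992].

## 2 Model of databases

### 2.1 Frequent pattern mining

We keep the vocabulary of [Lhote, 2005]. A database records the answers of $n$ persons to $m$ questions, over a finite alphabet $\mathcal E$. An *item* is a pair (question, answer). A *pattern* is a set of items with distinct questions. It is *$\gamma$-frequent* if at least $\gamma$ rows contain it. We count the empty pattern.

Let $f_i$ be the proportion of rows that contain the item $i$. The *memoryless estimate* at threshold $\gamma$ is the number of patterns $X$ with $\prod_{i\in X}f_i\ge\gamma/n$.

### 2.2 Model of random databases

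A *source* is a random word $W_1W_2\ldots$ over $\mathcal E$, of which we read the first $m$ symbols. For a set $X$ of items, $p_X$ is the probability that the word contains all of them. We write $p_i$ for a single item. Note that a set with $p_X>0$ is a pattern.

**Definition 1.** A *random database* consists of $n$ independent words from one source. In asymptotic statements about it, the source is fixed, $m\to\infty$, and $\log n=\Theta(\log m)$.

**Definition 2.** The *memoryless companion* of a source has independent symbols and the same item probabilities. Its pattern probabilities are $p_X^\circ=\prod_{i\in X}p_i$.

The companion is the improved memoryless model fitted to the source. We denote by $F_\gamma$ the average number of $\gamma$-frequent patterns, and we set
$$N(r)=\#\{X:\ p_X\ge r\},\qquad \Sigma_\gamma=\sum_X p_X^\gamma ,$$
where $X$ ranges over patterns. The same quantities for the companion are $F_\gamma^\circ$, $N^\circ(r)$ and $\Sigma^\circ_\gamma$.

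## 3 Main results

Define $a_1=1$ and $a_{g+1}=a_g(a_g+1)$, so that the numbers $a_g+1=2,3,7,43,\ldots$ form Sylvester's sequence. Put $S=\sum_{g\ge1}1/a_g=1.69103\ldots$. Telescoping gives
$$\sum_{j<g}\frac1{a_j+1}=1-\frac1{a_g}.\tag{1}$$

### 3.1 Arbitrary frequency threshold

The first result is not asymptotic. Its constants depend neither on the alphabet nor on $m$.

**Theorem 1.** *Consider any source and any $0<r<s\le1$.*

*(a) For an absolute constant $C$,*
$$N^\circ(s)\le\Big(\frac2{s-r}\Big)^{C}\,N(r)^{1+S}.$$

*(b) Let $0<\theta<1$. If at most $B$ items have probability greater than $\theta$, then, for a constant $C_\theta$ that depends only on $\theta$,*
$$N^\circ(s)\le2^B\Big(\frac2{s-r}\Big)^{C_\theta}N(r)^{S}.$$

Take as the source a uniformly chosen row of a given database, with $s=\gamma/n$ and $r=(\gamma-\frac12)/n$. All probabilities are multiples of $1/n$, so $N(r)=N(s)$. This gives a statement about individual databases.

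**Corollary 1.** *If a database with $n$ rows has $P$ patterns that are $\gamma$-frequent, where $1\le\gamma\le n$, then its memoryless estimate at threshold $\gamma$ is at most $(4n)^CP^{1+S}$. If all item frequencies are at most $\theta<1$, the estimate is at most $(4n)^{C_\theta}P^S$.*

### 3.2 Linear frequency threshold

The following condition comes from [Lhote, 2005].

**Condition 1.** *For some $M\ge1$ and $0<\theta<1$, all patterns satisfy $p_X\le M\theta^{|X|}$.*

For $\gamma\sim rn$, that paper deduces $F_\gamma=O(m^{j_0})$ with $j_0=\max\{j: M\theta^j\ge r\}$. We add a lower bound and remove $M$ from the degree.

**Theorem 2.** *Fix $0<r<s<1$, and consider a random database with thresholds $\gamma\sim rn$ and $\gamma'\sim sn$.*

*(a) If the source satisfies Condition 1, then*
$$F_\gamma=\Omega\big((F^\circ_{\gamma'})^{1/S}\big)\qquad\text{and}\qquad F_\gamma=O(m^{j_1}),\quad j_1=\max\{j:\theta^j\ge r\}.$$

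*(b) For an arbitrary source, if $m=o(n)$, then $F_\gamma=\Omega\big((F^\circ_{\gamma'})^{1/(1+S)}\big)$.*

One has $j_1\le j_0$, with strict inequality as soon as $M\ge1/\theta$.

### 3.3 Constant frequency threshold

For an integer $\gamma\ge2$, let
$$\varphi_\gamma(x)=\max_{0\le v\le1}\Big[\gamma x\log(1+v^{\gamma-1})-(\gamma-1)\log(1+v^\gamma)\Big],\qquad c_\gamma=\inf_{0<x<1}\frac{\varphi_\gamma(x)}{\log(1+x^\gamma)}.$$

**Theorem 3.** *For every source, every $m$ and all $2\le\gamma\le n$,*
$$\Sigma_\gamma\ge(\Sigma_\gamma^\circ)^{c_\gamma}\qquad\text{and}\qquad F_\gamma\ge\Big(F_\gamma^\circ\Big/\tbinom n\gamma\Big)^{c_\gamma}.$$

Section 5 shows that $\log2\le c_\gamma\le1$. Numerically, $c_2\approx0.84$ and $c_3\approx0.86$; no proof uses these values.

### 3.4 Proof of Theorem 1

We separate the items that are almost always present from the others. The former will cost one power of $N(r)$, and the latter $S$ powers.

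The case $s=1$ is trivial, since $N^\circ(1)=N(1)$. For $s<1$, fix a parameter $0<\delta\le1$ and put
$$t=\log(1/s),\qquad\Lambda=\frac2{s-r},\qquad K=\frac{\max(1,t)}\delta .$$
In the notation $\Lambda^{O(1)}$, the exponent depends only on $\delta$. Since $\Lambda\ge2e^t$, the quantities $1/s$ and $e^K$ are at most $\Lambda^{O(1)}$, and so is any constant that depends only on $\delta$.

The *weight* of an item is $w_i=\log(1/p_i)$, and $w(X)=\sum_{i\in X}w_i$. Thus $N^\circ(s)$ counts the patterns of weight at most $t$. An item is *light* if $w_i\le t/K$, and *heavy* if $t/K<w_i\le t$. The *class* of a heavy item is $k(i)=\lfloor t/w_i\rfloor\in[1,K]$. Let $D(v)$ and $H(v)$ count the sets of weight at most $v$ made of light items and of heavy items respectively.

**Lemma 1.** *Consider $\ell$ events of probability at least $p$, and an integer $0\le h\le p\ell$. The intersection of $h$ of them has probability at least $(p-h/\ell)^h$, on average over the $\binom\ell h$ choices.*

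*Proof.* Assume $h\ge1$, and let $V$ be the number of events that occur. By convexity, the sum of the probabilities of the intersections is
$$\mathbb E\binom Vh\ge\frac{\mathbb E\,(V-h)_+^h}{h!}\ge\frac{(p\ell-h)^h}{h!}.$$
Divide by $\binom\ell h\le\ell^h/h!$. ∎

If numbers in $[0,1]$ have mean at least $s-1/\Lambda=r+1/\Lambda$, then a proportion at least $1/\Lambda$ of them is at least $r$. So, if $\ell$ items have probability at least $p$ and $h\le p\ell$,
$$(p-h/\ell)^h\ge s-1/\Lambda\quad\Longrightarrow\quad\binom\ell h\le\Lambda N(r).\tag{2}$$

**Lemma 2.** *Let $m_k$ be the number of items with $p_i\ge s^{1/k}$. There is a number $R$ with $1\le R\le\Lambda^{O(1)}N(r)$ such that $m_k\le kR^{1/k}$ for all integers $1\le k\le K$.*

*Proof.* Let $\ell=m_k>0$, $p=s^{1/k}$ and $x=k/(p\ell)$. We must show that $(\ell/k)^k\le\Lambda^{O(1)}N(r)$.

If $x\ge1/2$, then $(\ell/k)^k\le2^k/s$, which suffices. Assume from now on that $x<1/2$.

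If $\ell\ge\Lambda k^2$, then $(p-k/\ell)^k\ge s-k^2/\ell\ge s-1/\Lambda$. By (2), $(\ell/k)^k\le\binom\ell k\le\Lambda N(r)$.

If $\ell<\Lambda k^2$ and $t\le1$, then $k\le1/\delta$ and $(\ell/k)^k\le(\Lambda/\delta)^{1/\delta}$.

There remains the case $\ell<\Lambda k^2$ and $t>1$, in which $t/k\ge\delta$. Take $h=\lfloor k/(1+2x/\delta)\rfloor$. Then
$$p-h/\ell\ge p(1-x)\ge e^{-t/k-2x}\ge e^{-(t/k)(1+2x/\delta)},$$
so that $(p-h/\ell)^h\ge s$. By (2), $(\ell/k)^h\le\Lambda N(r)$. Moreover, $k-h\le1+2xk/\delta$ and $\ell/k=1/(px)>1$. Using $2x<1$ and $x^{-2x}\le e$, we get
$$(\ell/k)^{k-h}\le\Lambda k\,(px)^{-2xk/\delta}\le\Lambda k\,s^{-1/\delta}e^{k/\delta}\le\Lambda^{O(1)}.$$
Multiplying the two bounds concludes. ∎

**Lemma 3.** *Let $\sigma,\eta,\nu>0$. The number of sets $X$ of heavy items with $|X|\le\nu$ and $\sum_{i\in X}1/k(i)\le\sigma$ is at most $e^K(1+1/\eta)^\nu R^{\sigma(1+\eta)}$.*

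*Proof.* We use Rankin's trick. Number the heavy items $1,2,\ldots$ by non-increasing probability. The first $i$ of them have probability at least $s^{1/k(i)}$, so $i\le m_{k(i)}\le KR^{1/k(i)}$. Hence $u_i:=\max(1,i/K)\le R^{1/k(i)}$, and each set to be counted satisfies $\prod_{i\in X}u_i\le R^\sigma$. Also,
$$U:=\sum_iu_i^{-1-\eta}\le\int_0^\infty\max(1,z/K)^{-1-\eta}\,dz=K(1+1/\eta).$$
The number of sets is therefore at most
$$R^{\sigma(1+\eta)}\sum_{|X|\le\nu}\ \prod_{i\in X}u_i^{-1-\eta}\le R^{\sigma(1+\eta)}\sum_{h\le\nu}\frac{U^h}{h!}\le R^{\sigma(1+\eta)}(1+1/\eta)^\nu e^K.\qquad∎$$

**Lemma 4.** *One has $H(t)\le\Lambda^{O(1)}N(r)^S$ and $H(0.4t)\le\Lambda^{O(1)}N(r)^{S-1}$.*

*Proof.* Let $X$ be a set of heavy items of weight at most $t$, with classes $k_1\le k_2\le\cdots$. An item of class $k$ weighs more than $t/(k+1)$, so $\sum_j1/(k_j+1)<1$.

Let $g\ge1$ be maximal such that the list of classes begins with $a_1,\ldots,a_{g-1}$. Remove these first $g-1$ items and call the remainder $X'$. By (1),
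$$w(X')\le\frac t{a_g}\qquad\text{and}\qquad\sum_{i\in X'}\frac1{k(i)+1}<\frac1{a_g}.$$
The first inequality gives $|X'|\le K/a_g$. The second shows that all classes in $X'$ are at least $a_g$. By the maximality of $g$, they are at least $a_g+1$. Hence
$$\sum_{i\in X'}\frac1{k(i)}\le\Big(1+\frac1{a_g+1}\Big)\frac1{a_g}=\frac1{a_g}+\frac1{a_{g+1}}=:\sigma .$$

Apply Lemma 3 with $\nu=K/a_g$ and $\eta=1/(2a_{g+2})$. Here $\sigma\eta\le1/a_{g+2}$. Since $a_{g+2}\le6a_g^4$, we also have $1+1/\eta\le13a_g^4\le e^{3a_g}$. For a given $g$, the number of choices for $X'$ is thus at most
$$e^{4K}R^{1/a_g+1/a_{g+1}+1/a_{g+2}}.$$

By Lemma 2, the removed items can be chosen in at most $\prod_{j<g}a_jR^{1/a_j}$ ways. For $g\ge2$, one has $\prod_{j<g}a_j\le a_{g-1}^2\le K^2$. Finally, $g\le K+1$. Therefore $H(t)\le(K+1)K^2e^{4K}R^S$.

If $w(X)\le0.4t$, all classes in $X$ are at least 2, so $\sum1/k(i)\le\frac32\cdot0.4=0.6$. Lemma 3 with $\eta=0.1$ and $\nu=K$ gives $H(0.4t)\le(11e)^KR^{0.66}$, and $0.66<\frac12+\frac16<S-1$. ∎

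**Lemma 5.** *For $\delta=1/1000$, one has $D(t)\le D(0.6t)^2$ and $D(0.6t)\le100\,N(s)/s$.*

*Proof.* Light items weigh at most $t/1000$. A light set of weight at most $t$ therefore splits into two sets of weight at most $0.6t$. This proves the first inequality.

For the second, put $y_i=1/(1+e^{\beta w_i})\le1/2$ for each light item, with $\beta$ chosen as follows. If the total weight of the light items is at most $1.4t$, take $\beta=0$. Otherwise, take $\beta>0$ such that $\sum y_iw_i=0.7t$, which is possible by continuity. In both cases $\sum y_iw_i\le0.7t$.

Form a random set $Y$ by including each light item $i$ independently with probability $y_i$. We show that $Y$ often satisfies $p_Y\ge s$, and that it is spread over many values.

Let $W$ be a word of the source, independent of $Y$. By Jensen's inequality,
$$\mathbb E\,p_Y=\mathbb E\prod_{i\text{ light, absent from }W}(1-y_i)\ \ge\prod_{i\text{ light}}(1-y_i)^{1-p_i}\ge4^{-0.7t}\ge e^{-0.98t}.$$
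Here we used $1-p_i\le w_i$, and $1-y\ge4^{-y}$ on $[0,\frac12]$. Since $1-s\le t$,
$$\Pr(p_Y\ge s)\ge\frac{e^{-0.98t}-s}{1-s}\ge\frac{s\,(e^{0.02t}-1)}t\ge\frac s{50}.\tag{3}$$

Next, $\Pr(Y=A)=e^{-\beta w(A)}/Z$, where $Z=\sum_Ae^{-\beta w(A)}\ge D(0.6t)\,e^{-0.6\beta t}$. Call $A$ *good* if $\beta w(A)\ge0.6\beta t$. Each good set is drawn with probability at most $1/D(0.6t)$.

If $\beta=0$, all sets are good. Otherwise, $w(Y)$ has mean $0.7t$ and is a sum of independent variables with values in $[0,t/K]$. Chernoff's lower-tail bound then gives
$$\Pr(Y\text{ is not good})\le\exp\Big(-\frac{(1/7)^2\cdot0.7t}{2t/K}\Big)=e^{-K/140}\le e^{-7\max(1,t)}\le\frac s{100}.$$

By (3), $Y$ is good and satisfies $p_Y\ge s$ with probability at least $s/100$. Hence $s/100\le N(s)/D(0.6t)$. ∎

We can now conclude. For (a), take $\delta=1/1000$ and split a pattern of weight at most $t$ into its light and heavy parts. Either the light part weighs at most $0.6t$, or the heavy part weighs at most $0.4t$. Lemmas 4 and 5, with $N(s)\le N(r)$, give
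$$N^\circ(s)\le D(0.6t)H(t)+D(t)H(0.4t)\le\Lambda^{O(1)}N(r)^{1+S}.$$

For (b), take $\delta=\frac12\min(1,\log(1/\theta))$. A light item has $w_i\le\delta$, hence $p_i>\theta$. There are thus at most $B$ light items, so $N^\circ(s)\le2^BH(t)$, and Lemma 4 applies. ∎

### 3.5 Proof of Theorem 2

**Lemma 6.** *Let $\gamma\sim rn$ and $0<r_1<r<r_2$. Then $F_\gamma\ge(1-o(1))N(r_2)$. If Condition 1 holds or $m=o(n)$, then also $F_\gamma\le N(r_1)+o(1)$.*

*Proof.* By Hoeffding's inequality, there is $c>0$ such that the following holds for large $n$. A pattern with $p_X\ge r_2$ is frequent with probability at least $1-e^{-cn}$, and a pattern with $p_X<r_1$ is frequent with probability at most $e^{-cn}$. This proves the lower bound. It also proves the upper bound when $m=o(n)$, since there are $(1+|\mathcal E|)^m$ patterns.

Under Condition 1, choose $k_0\ge1$ with $2^{2/r}M\theta^{k_0/2}\le1$. There are polynomially many patterns of size less than $k_0$, so the same estimate handles them. Once $\gamma\ge rn/2$, a pattern of size $k\ge k_0$ is frequent with probability at most $2^n(M\theta^k)^\gamma\le\theta^{k\gamma/2}$. These patterns contribute at most $\sum_{k\ge k_0}(|\mathcal E|m\,\theta^{\gamma/2})^k=o(1)$. ∎

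The next lemma is in the spirit of the random-subset proof of Chernoff bounds in [Impagliazzo and Kabanets, 2010].

**Lemma 7.** *Assume Condition 1, and fix $\theta<\theta'<1$ and $\rho>0$. There is a constant $B$, independent of $m$, such that for each pattern $Y$ with $p_Y\ge\rho$, at most $B$ items $i$ satisfy $p_{Y\cup\{i\}}>\theta'p_Y$.*

*Proof.* Let $\theta''=(\theta+\theta')/2$, and choose $h\ge1$ with $M\theta^h<\rho\,\theta''^{\,h}$. Suppose that there are $\ell\ge h/(\theta'-\theta'')$ such items. Apply Lemma 1 conditionally on the word containing $Y$. It yields a set $X$ of $h$ items with $p_X\ge p_Y\theta''^{\,h}>M\theta^h$, which contradicts Condition 1. ∎

For the upper bound in (a), choose $r_1<r$ and $\theta'>\theta$ with $\theta'^{\,j_1+1}<r_1$, and use Lemma 7 with $\rho=r_1$. By Condition 1, patterns with $p_X\ge r_1$ have bounded size. Build such a pattern one item at a time. Each step either uses one of the at most $B$ exceptional items of the current pattern, or multiplies the probability by at most $\theta'$. The second kind of step has at most $|\mathcal E|m$ choices and occurs at most $j_1$ times. So $N(r_1)=O(m^{j_1})$, and Lemma 6 concludes.

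For the lower bound in (a), Lemma 7 with $Y=\emptyset$ shows that at most $B$ items have probability greater than $\theta'$. Hence $p^\circ_X\le\theta'^{\,|X|-B}$, and the companion satisfies Condition 1. Choose $r<r_2<s_1<s$. Lemma 6 and Theorem 1(b) give
$$F^\circ_{\gamma'}\le N^\circ(s_1)+o(1)=O\big(N(r_2)^S\big)=O\big(F_\gamma^{\,S}\big).$$
Part (b) follows from the same chain, with Theorem 1(a). ∎

### 3.6 Proof of Theorem 3

For each question $j$, let $x_j=\big(\sum_\alpha p_{(j,\alpha)}^\gamma\big)^{1/\gamma}\in(0,1]$, so that $\Sigma_\gamma^\circ=\prod_j(1+x_j^\gamma)$. Let $v_j$ attain the maximum in $\varphi_\gamma(x_j)$. Put $u_{(j,\alpha)}=v_jp_{(j,\alpha)}/x_j$ and $u_X=\prod_{i\in X}u_i$. Then $\sum_Xu_X^\gamma=\prod_j(1+v_j^\gamma)$, and Hölder's inequality gives
$$\Big(\sum_Xp_Xu_X^{\gamma-1}\Big)^\gamma\le\Sigma_\gamma\prod_j(1+v_j^\gamma)^{\gamma-1}.$$

The sum on the left equals $\mathbb E\prod_j\big(1+u_{(j,W_j)}^{\gamma-1}\big)$. By Jensen's inequality, its logarithm is at least
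$$\sum_{j,\alpha}p_{(j,\alpha)}\log\big(1+u_{(j,\alpha)}^{\gamma-1}\big)\ge\sum_jx_j\log(1+v_j^{\gamma-1}).$$
The last step uses $\log(1+\lambda z)\ge\lambda\log(1+z)$ with $\lambda=(p_{(j,\alpha)}/x_j)^{\gamma-1}\le1$. It follows that
$$\log\Sigma_\gamma\ge\sum_j\varphi_\gamma(x_j)\ge c_\gamma\log\Sigma^\circ_\gamma,$$
where the case $x_j=1$ is covered by continuity.

A pattern is $\gamma$-frequent with probability between $p_X^\gamma$ and $\binom n\gamma p_X^\gamma$. So, for every source,
$$\Sigma_\gamma\le F_\gamma\le\tbinom n\gamma\Sigma_\gamma,\tag{4}$$
and the second assertion follows. ∎

## 4 Extremal databases

The linear-threshold examples below are finite mixtures of improved memoryless sources. One hidden variable is therefore enough to approach the worst case.

**Theorem 4.** *Let $\eta>0$, $0<\theta<1$ and $\gamma\ge2$.*

*(a) There are a source satisfying $p_X\le\theta^{|X|}$ and thresholds $0<r<s<1$ such that $N(r)=O(m)$ and $N^\circ(s)=\Omega(m^{S-\eta})$.*

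*(b) There are a source and thresholds $0<r<s<1$ such that $N(r)=O(m^{1+\eta})$ and $N^\circ(s)=\Omega(m^{1+S-\eta})$.*

*(c) There is a source satisfying Condition 1 whose random databases have $F_\gamma\le(F_\gamma^\circ)^{c_\gamma+\eta}$ for all large $m$.*

*Consequently, the constants $S$, $1+S$ and $c_\gamma$ are optimal in Theorems 1–3 and in Corollary 1.*

### 4.1 Sources with hidden types

The alphabet is $\{\star,1,\ldots,d\}$. We only specify where the stars occur. All other answers are independent and uniform in $\{1,\ldots,d\}$.

Fix an integer $G\ge1$ and a number $0<\xi<1/2$. Set
$$\zeta=\frac1{2Ga_{G+1}},\qquad x_g=\frac1{a_g+1}+\zeta\quad(1\le g\le G),\qquad q=\frac{\zeta\xi^2}{8G}.$$
By (1), $\sum_gx_g\le1-\zeta$. Choose $r>0$ with $r^\zeta\le\theta q$, then $d>1/r$, and put $s=r^{1-\zeta/2}$.

Question $j$ belongs to *group* $g$ if $g\le G$ is the largest index such that $j$ is a perfect $a_g$-th power. Since $a_g$ is a proper divisor of $a_{g+1}$, group $g$ contains $(1+o(1))m^{1/a_g}$ of the first $m$ questions.

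Each person has a hidden *type*. Each of the types $1,\ldots,G$ has probability $q$, and type 0 has probability $1-Gq$. Given the type, the answers are independent.

*First source.* A person of type $g\ge1$ answers $\star$ to each question of group $g$ with probability $r^{x_g}/q\le\theta$. There are no other stars.

*Second source.* The questions $2^h$, for $h\ge1$, are removed from their groups and called *special*. The groups keep their asymptotic sizes and behave as before. Put $T=(2/\xi)\log(1/r)$. A person of type 0 answers $\star$ to all special questions. Any other person answers $\star$ to question $2^h$ with probability $\max(0,1-T/h)$.

### 4.2 Proof of Theorem 4

Write $S_G=\sum_{g\le G}1/a_g$.

**Part (a).** Use the first source. Given the type, every item has probability at most $\theta$, so $p_X\le\theta^{|X|}$.

A pattern with $p_X\ge r$ contains only stars, because $1/d<r$. These stars lie in a single group $g$. Any $a_g+1$ stars of this group have probability
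$$q\,(r^{x_g}/q)^{a_g+1}=q\,r\,(r^\zeta/q)^{a_g+1}<r.$$
The pattern thus has at most $a_g$ items, chosen among $O(m^{1/a_g})$. Hence $N(r)=O(m)$.

A star of group $g$ has probability $r^{x_g}$. A pattern with one star in each group therefore has $p^\circ_X\ge r^{1-\zeta}\ge s$. There are $\Omega(m^{S_G})$ such patterns, and it remains to take $G$ large.

**Part (b).** Use the second source, which has $L=\lfloor\log_2m\rfloor$ special questions. Again, a pattern with $p_X\ge r$ contains only stars. At most $2^L\le m$ such patterns involve special questions only.

Any other such pattern rules out type 0, and its non-special part has $O(m)$ possibilities, as in (a). It has fewer than $\xi L$ special stars, since otherwise $p_X\le e^{-(T/L)\xi L}=r^2$. With $\mathrm{Ent}$ the binary entropy in bits, we obtain
$$N(r)=O\Big(m\sum_{k\le\xi L}\tbinom Lk\Big)=O\big(m^{1+\mathrm{Ent}(\xi)}\big).$$

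The star of question $2^h$ has probability at least $1-GqT/h$. For large $m$, the product of these probabilities over $\xi L<h\le L$ is at least
$$\Big(1-\frac{GqT}{\xi L}\Big)^L,$$
which tends to $e^{-GqT/\xi}=r^{\zeta/4}$ and so eventually exceeds $r^{\zeta/2}$. Take one star in each group, together with any subset of these special stars. The resulting pattern has $p^\circ_X\ge r^{1-\zeta}r^{\zeta/2}=s$. Hence $N^\circ(s)=\Omega(m^{S_G+1-\xi})$, and it remains to take $G$ large and $\xi$ small.

**Part (c).** We use the method of types. By continuity, there is a rational $x\in(0,1)$ with $\varphi_\gamma(x)<(c_\gamma+\eta/2)\log(1+x^\gamma)$. Choose $v\in(0,1)$ with $x=(v+v^\gamma)/(1+v^\gamma)$. Then
$$\Delta:=x\log\frac xv+(1-x)\log\frac{1-x}{1-v}=x\log(1+v^{\gamma-1})-\log(1+v^\gamma).$$

Cut the questions into independent blocks of length $b$, where $xb$ is an integer. In each block, place exactly $xb$ stars uniformly at random. Fill the other positions independently and uniformly from $\{1,\ldots,d\}$, with $d\ge2$. Condition 1 holds, since $p_X\le\max(x,\frac12)^{|X|/b}$.

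Since $xb$ is the mode of the binomial law with parameters $(b,x)$, we have $\binom b{xb}x^{xb}(1-x)^{b-xb}\ge1/(b+1)$. The law of a block is therefore at most $(b+1)e^{b\Delta}$ times the memoryless law which gives probability $v$ to $\star$ and $(1-v)/d$ to each other symbol. For one block,
$$\frac1b\log\Sigma_\gamma\le\frac{\gamma\log(b+1)}b+\gamma\Delta+\log(1+v^\gamma+d^{1-\gamma}).$$
As $b,d\to\infty$, the right side tends to $\gamma\Delta+\log(1+v^\gamma)\le\varphi_\gamma(x)$.

The sum $\Sigma_\gamma$ is multiplicative over blocks, and $\Sigma_\gamma^\circ\ge(1+x^\gamma)^m$. For large fixed $b$ and $d$, it follows that $\Sigma_\gamma=O\big((\Sigma_\gamma^\circ)^{c_\gamma+\eta/2}\big)$. Since $\binom n\gamma$ is polynomial in $m$, (4) proves (c).

**Optimality.** Parts (a) and (b) settle Theorem 1, and part (c) settles Theorem 3. For Theorem 2, take $n=m^2$ and two linear thresholds strictly between $r$ and $s$, and apply Lemma 6.

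For Corollary 1, draw $n=\lceil(\log m)^4\rceil$ rows from the source of (a) or (b). Consider the single items and the inclusion-minimal patterns with $p_X<r$. There are at most $|\mathcal E|m(1+N(r))$ of them, which is polynomial in $m$. By Hoeffding's inequality, with probability tending to 1, each of them occurs in a proportion of rows within $n^{-1/3}$ of its probability.

Fix such a database and take $\gamma\sim n(r+s)/2$. For large $m$, the database has at most $N(r)$ frequent patterns. The patterns exhibited above for the companion have $O(\log m)$ items, each of probability at least $s$. Their products of item frequencies are therefore $(1+o(1))p_X^\circ$, so the memoryless estimate counts all of them. In case (a), all item probabilities are at most $r^\zeta<\theta$, so the frequencies are at most $\theta$. Finally, any fixed power of $n$ is $m^{o(1)}$, and neither exponent can be lowered. ∎

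## 5 Role of the hypotheses

*The loss of exponent at linear thresholds needs columns with different laws.* Suppose that all questions have the same law, with largest probability $p<1$, as for a nonconstant stationary source. Let $k=\max\{j:p^j\ge s\}$. Then $N^\circ(s)=O(m^k)$, while (2) gives $N(r)=\Omega(m^k)$ for each $r<s$. The constant $S$ is thus a feature of the improved memoryless model, and does not appear with the simple one.

*The degree $j_1$ is attained.* A Bernoulli source with largest probability $\theta$ satisfies Condition 1. By Lemma 6, it has $F_\gamma=\Omega(m^{j_1})$ whenever $\theta^{j_1}>r$.

*The form of Theorem 1 is needed.* Place exactly $m/2$ stars uniformly at random, with $m$ even and $d=5$. Then $N(1/4)=m+1$ and $N^\circ(1/4)\ge\binom m2$, so part (b) has no analogue with $r=s$. Now place a single star, with $d>2m^3$. Then $N(m^{-3}/2)=m+1$ and $N^\circ(m^{-3})\ge\binom m3$, so some positive power of $1/(s-r)$ is unavoidable in both parts.

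*The exponent $c_\gamma$ stays away from zero.* The sum $\Sigma_\gamma$ is the mean of $2^A$, where $A$ counts the questions on which $\gamma$ independent rows agree. Jensen's inequality gives $\Sigma_\gamma\ge2^{\sum_jx_j^\gamma}\ge(\Sigma_\gamma^\circ)^{\log2}$. With Theorem 4(c) and (4), this yields $c_\gamma\ge\log2$. Theorem 3 applied to a memoryless source yields $c_\gamma\le1$.

The constants $C$ and $C_\theta$ produced by the proof are large, and we have not optimized them. In Theorem 4(a) and (b), the alphabet grows and the thresholds decrease as $\eta\to0$. The best exponent for a prescribed alphabet or a prescribed linear threshold is not determined here.
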